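# A phase transition in the minimax rate of drift estimation for processes driven by stable Lévy motions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We estimate the drift at a point $x$ of an SDE driven by a stable Lévy motion with known index $\alpha\in(1,2)$ and known skewness $\beta$, from $n$ observations with step $\Delta$. The drift has two bounded derivatives, the dispersion is an unknown Lipschitz function with known positive bounds, and the process spends a positive fraction of its time near $x$. If $n\Delta\to\infty$ and $n\Delta^{4+3/\alpha}=O(1)$, we obtain an asymptotically normal estimator with error of order
$$\max\{(n\Delta^{2-2/\alpha})^{-2/5},\ (n\Delta^{-2/\alpha})^{-2/(2\alpha+5)}\}.$$
For $|\beta|<1$ this is the minimax rate over a class of mean-reverting models. On that class, the best rate over all steps with $\Delta\to0$ and $n\Delta\to\infty$ is $n^{-2/(2\alpha+3)}$, attained exactly when $\Delta\asymp n^{-\alpha/(2\alpha+3)}$.

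## 1. Introduction

Let $X$ solve the stochastic differential equation (SDE)
$$dX_t=b(X_{t-})\,dt+\sigma(X_{t-})\,dZ_t, \tag{1.1}$$
where $Z$ is a stable Lévy motion independent of $X_0$, with $1<\alpha<2$, $\beta\in[-1,1]$ and
$$Ee^{i\xi Z_t}=e^{-t\Psi(\xi)},\qquad \Psi(\xi)=|\xi|^\alpha\big(1-i\beta\,\mathrm{sgn}(\xi)\tan\tfrac{\pi\alpha}{2}\big).$$
Both $b$ and $\sigma$ are unknown. The data are $X_{t_i}$, $t_i=i\Delta$, $0\le i\le n$, and the target is $b(x)$ at a given point $x$.

Long and Qian [7, Theorem 2.5] treated stationary, geometrically mixing solutions with twice differentiable $b$ and Lipschitz $\sigma$. They showed that the Nadaraya–Watson (N-W) estimator with bandwidth $h$ has a stable limit law on the scale $\epsilon_n=(n\Delta h)^{1/\alpha-1}$, provided that
$$h^2=O(\epsilon_n),\qquad \Delta^{1/\alpha}=o(\epsilon_n). \tag{1.2}$$
Song and Lin [12] found the same scale for the local linear estimator. Mies [9] smoothed transformed increments in order to cope with heavy tails.

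A parametric drift can be estimated at the rate $\sqrt n\,\Delta^{1-1/\alpha}$; see Masuda [8] and Kulyk and Masuda [6]. The latter paper allows an unknown $\sigma$, under a sampling condition that implies $n\Delta^{2/\alpha}\to0$. For reflected Brownian diffusions with fixed $\Delta$, Gobet, Hoffmann and Reiß [3] showed that the problem is ill-posed, with rate $n^{-2/9}$ for a drift of smoothness two. Chorowski [1] gave a volatility estimator for such diffusions that is optimal at both high and low frequency.

The parametric rate suggests the nonparametric rate $(n\Delta^{2-2/\alpha})^{-2/5}$ for (1.1). Under the conditions in the abstract, we show that this rate is attainable as long as $n\Delta^{2+3/\alpha}$ stays bounded. Beyond that threshold the bandwidth is smaller than a typical increment. The problem then becomes ill-posed even though $\Delta\to0$, and the minimax rate changes to $(n\Delta^{-2/\alpha})^{-2/(2\alpha+5)}$. One estimator is rate optimal and asymptotically normal on both sides of the threshold. We know of no published result that identifies this transition for stable noise.

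The estimator uses no small-time expansion. It estimates two bounded conditional moments of the increment, inverts the exact map from the coefficients to these moments, and smooths the result. Inverting an estimated transition operator comes from [3], as does the idea of using alternatives that preserve an invariant measure. Transformed increments appear in [9], and undersmoothed plug-in estimators in [4]. The main work here is to localize the inversion for a nonlocal generator and to control the bias caused by a merely Lipschitz $\sigma$.

Section 2 gives the estimator and the results, Section 3 compares the rates with those of [7], and Section 4 contains the proofs. We write $\to_P$ and $\Rightarrow$ for convergence in probability and in law. Also $\langle z\rangle=1+|z|$, $\hat f(k)=\int e^{-ikz}f(z)\,dz$, and $f_s=s^{-1}f(\cdot/s)$ for a kernel $f$.

## 2. Asymptotic properties of the inversion estimator

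We use the following assumptions.

**(A.1)** $b$ and $\sigma$ are Lipschitz with constant $L$, and $|b(x)|\le L$.

**(A.2)** $0<\sigma_0\le\sigma\le\sigma_1$.

**(A.3)** For each $r>0$ there is $c_r>0$ such that $P\big(\int_0^T1\{|X_t-x|\le r\}\,dt\ge c_rT\big)\to1$ as $T\to\infty$.

**(A.4)** $b$ is twice continuously differentiable and $|b''|\le L$.

**(A.5)** $n\Delta\to\infty$ and $n\Delta^{4+3/\alpha}=O(1)$.

The hypotheses of [7, Theorem 2.5] imply (A.1)–(A.4); for (A.3) this is the ergodic theorem. Put
$$\delta=\Delta^{1/\alpha},\qquad Q=n\Delta^{2+3/\alpha},\qquad h_n=\delta\max\{Q^{-1/5},Q^{-1/(2\alpha+5)}\}.$$
Then $h_n^2$ is the rate in the abstract.

Fix a smooth even function $\chi$ with $1_{[-1,1]}\le\chi\le1_{[-2,2]}$. Fix an even Schwartz probability density $K$ with $\hat K$ supported in $[-1,1]$. Let $S_s$ be the Fourier multiplier with symbol $\chi(sk)$.

Let $\mathcal C$ be the space of bounded uniformly continuous functions, and let $A$ be the generator of $Z$ on $\mathcal C$, with domain $\mathcal D$. We use the same symbols for vector-valued functions. For $\theta=(\theta_1,\theta_2)$ put $\mathcal L_\theta=\theta_1A+\theta_2\partial$. Write $\theta^a=(a,0)$ for $a\in\mathbb I=[\sigma_0^\alpha,\sigma_1^\alpha]$.

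**Definition 2.1.** Let $\xi_0>0$ satisfy $\sigma_1^\alpha|\Psi(\xi_0)|=1$, and put
$$\psi(z)=\chi(z/r_0)(\cos\xi_0z,\ \sin\xi_0z)^\top,\qquad \mathcal U=\bigcup_{a\in\mathbb I}\{\theta\in\mathcal C:\|\theta-\theta^a\|_\infty<\varepsilon_1\}.$$
For $\theta\in\mathcal U$, let $P^\theta_t$ be the semigroup generated by $\mathcal L_\theta$, and define
$$\Phi(\theta)(z)=\big(P_1^\theta\,\psi(\cdot-z)\big)(z).$$

Lemmas 4.1 and 4.4 provide $r_0$ and $\varepsilon_1$, depending only on $\alpha,\beta,\sigma_0,\sigma_1,\chi$, for which $\Phi$ is a diffeomorphism of $\mathcal U$ onto an open subset of $\mathcal D$.

**Definition 2.2.** Given a bandwidth $h$ and a constant $q>0$, set
$$H=h/\delta,\quad \eta=\delta^{3(\alpha-1)/5}H,\quad \rho=(\log n)^{-1/(\alpha-1)},\quad R=\rho/\delta,\quad m=\lfloor q\sqrt n\rfloor.$$
The *bins* are the intervals $x+n^{-1/2}[j,j+1)$, $j\in\mathbb Z$, that meet $[x-2\rho,x+2\rho]$. For $|z|\le2R$, let $V(z)$ be the mean of $\psi((X_{t_{i+1}}-X_{t_i})/\delta)$ over the first $m$ indices $i<n$ for which $X_{t_i}$ lies in the bin of $x+\delta z$. With $\chi^R=\chi(\cdot/R)$, define
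$$\tilde v=S_\eta\big[\chi^RV+(1-\chi^R)V(0)\big],\qquad \tilde\theta=\Phi^{-1}(\tilde v),\qquad \tilde b_n(x)=\delta^{1-\alpha}(K_H*\tilde\theta_2)(0).$$
If some bin has fewer than $m$ visits, or if $\tilde v\notin\Phi(\mathcal U)$, take $\tilde\theta=(\sigma_0^\alpha,0)$.

To describe the variance, let
$$\mu_a(\xi,k)=\int_0^1e^{-as\Psi(\xi+k)-a(1-s)\Psi(\xi)}ds,\qquad \mathbf M_a(k)=\frac1{2\pi}\int\mu_a(\xi,k)\,\hat\psi(\xi)\,(-\Psi(\xi),\ i\xi)\,d\xi .$$
Let $\mathbf w_a(k)$ be the second row of the $2\times2$ matrix $\mathbf M_a(k)^{-1}$. Put $\Sigma_a=\mathrm{Cov}\,\psi(a^{1/\alpha}Z_1)$ and
$$\Lambda_n(a)^2=\frac{\Delta^{2/\alpha-2}}{2\pi q\,nh}\int\hat K(u)^2\,(\mathbf w_a\Sigma_a\mathbf w_a^*)(u/H)\,du .$$

**Theorem 2.3.** *Assume (A.1)–(A.5) and $h_n/\log n\le h=O(h_n)$. There is $q_0>0$, depending only on $\alpha,\beta$ and the constants in (A.1)–(A.3), such that for $0<q\le q_0$ and $a=\sigma^\alpha(x)$,*
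$$\frac{\tilde b_n(x)-b(x)-\frac12h^2b''(x)\int u^2K(u)\,du}{\Lambda_n(a)}\Rightarrow N(0,1),\qquad \Lambda_n(a)\asymp\frac{\Delta^{1/\alpha-1}}{\sqrt{nh}}\Big(1+\frac{\Delta}{h^\alpha}\Big).$$
*The limit persists if $a$ is replaced by the point of $\mathbb I$ nearest to $\tilde\theta_1(0)$. The bias term may be dropped if $h=o(h_n)$. For $h=h_n$ the error is $O_P(h_n^2)$.*

Let $\Theta$ be the set of triples ($b$, $\sigma$, law of $X_0$) that satisfy (A.1), (A.2), (A.4), $E|X_0-x|\le L$, and
$$\mathrm{sgn}(y-x)\,b(y)\le-1/L\quad\text{for }|y-x|\ge L .$$

**Theorem 2.4.** *Let $|\beta|<1$, $\sigma_0<\sigma_1$ and $L\ge2$.*

*(a) Assume (A.5). With $h=h_n$ and a sufficiently small constant $q$ depending only on the class,*
$$\lim_{C\to\infty}\limsup_{n\to\infty}\ \sup_\Theta P\big(|\tilde b_n(x)-b(x)|>Ch_n^2\big)=0 .$$

*(b) Assume only $\Delta\to0$ and $n\Delta\to\infty$. There is $c>0$ such that, with the infimum taken over all estimators,*
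$$\liminf_{n\to\infty}\ \inf_{\check b_n}\ \sup_\Theta P\big(|\check b_n-b(x)|\ge ch_n^2\big)\ge\tfrac14 .$$

**Corollary 2.5.** *In the setting of Theorem 2.4, the best rate over all steps with $\Delta\to0$ and $n\Delta\to\infty$ is $n^{-2/(2\alpha+3)}$. It is attainable if and only if $\Delta\asymp n^{-\alpha/(2\alpha+3)}$.*

Indeed, $n^{1/(2\alpha+3)}h_n=Q^{1/(2\alpha+3)}\max\{Q^{-1/5},Q^{-1/(2\alpha+5)}\}$. This is at least one, and it is bounded exactly when $Q\asymp1$, in which case (A.5) holds.

**Remark 2.6.** Unlike the N-W estimator, $\tilde b_n$ uses $\alpha,\beta,\sigma_0,\sigma_1$, and we do not claim that its variance constant is optimal. The lower bound concerns $\Theta$, which imposes neither stationarity nor geometric mixing. We do not treat $\alpha\le1$, and we leave open whether part (b) is sharp when $n\Delta^{4+3/\alpha}\to\infty$.

**Example 2.7.** Let $b(y)=c_1-c_2y^3/\sqrt{1+y^4}$ and $\sigma(y)=c_3(1+\sin^2y)$ with $c_2,c_3>0$, as in [7, Example 2.8]. With any integrable initial value, this model belongs to $\Theta$ for suitable constants. The same is true if $b$ is replaced by the bounded drift $-\tanh y$.

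## 3. A comparison of rates

Condition (1.2) forces
$$\epsilon_n\ge c\,(n\Delta)^{-2(\alpha-1)/(3\alpha-1)}\quad\text{and}\quad\epsilon_n/\delta\to\infty,$$
and $2(\alpha-1)/(3\alpha-1)<2/5$. If $Q\le1$, then $h_n^2=(n\Delta)^{-2/5}\delta^{2(2-\alpha)/5}$. If $Q\ge1$, then $h_n^2\le\delta^2$. Hence $h_n^2=o(\epsilon_n)$.

When the second part of (A.5) fails, apply Theorem 2.3 to the first $\min(n,\lfloor\Delta^{-4-3/\alpha}\rfloor)$ increments. Whenever data are discarded in this way, the error is $O_P(\delta^2)$. So for $1<\alpha<2$ the error is $o_P(\epsilon_n)$ under every sampling scheme allowed in [7, Theorem 2.5(a)].

The table gives the exponent $p$ of the error $n^{-p}$ for $\alpha=3/2$.

| $\Delta$ | $n^{-3/4}$ | $n^{-1/2}$ | $n^{-1/4}$ | $n^{-1/6}$ |
|---|---|---|---|---|
| supremum allowed by (1.2) | 1/14 | 1/7 | 1/6 | 1/9 |
| Theorem 2.3 | 1/5 | 4/15 | 1/3 | 11/36 |

## 4. Proofs

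We take $x=0$. The positive constants $C,c$ may change from line to line.

The Lévy measure $\nu$ of $Z$ has density $c_\pm|y|^{-1-\alpha}$ on the two half-lines. The density of $Z_1$ is continuous and positive. If $|\beta|<1$, then $c_\pm>0$ and this density is comparable to $\langle z\rangle^{-1-\alpha}$; see [11].

Define
$$A_0f(z)=Af(z)-\int_{|y|>1}(f(z+y)-f(z))\,\nu(dy),\qquad W=1-A_0 .$$
The operator $A_0$ generates a Lévy process with jumps bounded by one. Its exponent $\Psi_0$ satisfies $\Psi_0-\Psi=O(1)$ and $|1+\Psi_0(k)|\asymp\langle k\rangle^\alpha$. The value $Wf(z)$ depends only on $f$ near $[z-1,z+1]$. We use the norm $\|f\|_{\mathcal D}=\|Wf\|_\infty$, which is equivalent to the graph norm of $A$.

### 4.1. Preliminary lemmas

Let $\bar\omega(z)=\langle z\rangle^{-1-\alpha}$ and $\omega(z)=\min(|z|^{\alpha-2},|z|^{-1-\alpha})$. Splitting a convolution according to which argument exceeds $|z|/2$ gives $\omega*\omega\le C_0\omega$ and $\omega*\bar\omega\le C\bar\omega$.

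Write $\mathsf T_y$ for translation by $y$. Let $\mathcal A_s$ consist of the operators $Uf(z)=u_0(z)f(z)+\int u(z,y)f(y)\,dy$ such that
$$\|U\|_{(s)}=\|u_0\|_\infty+C_0\operatorname*{ess\,sup}\frac{|u(z,y)|}{\omega_s(z-y)}<\infty$$
and $y\mapsto\mathsf T_yU\mathsf T_{-y}$ is continuous in the operator norm of $L^\infty$. This is a Banach algebra of operators that preserve $\mathcal C$. Put $\mathcal A=\mathcal A_1$. For $s\le1$,
$$\omega_s\le s^{1-\alpha}\omega,\qquad \bar\omega_s\le s^{-1}\bar\omega,\qquad \omega_s(z)\le s^\alpha|z|^{-1-\alpha}. \tag{4.1}$$

Since $|\arg\Psi|$ is a constant smaller than $\pi/2$, there is $\phi_0\in(\pi/2,\pi)$ with $|\lambda+\Psi(\xi)|\ge c(|\lambda|+|\xi|^\alpha)$ for $|\arg\lambda|\le\phi_0$. Let $\Gamma$ be the upward oriented boundary of $\{|\lambda|\ge1,\ |\arg\lambda|\le\phi_0\}$. Write $G^\theta_\lambda=(\lambda-\mathcal L_\theta)^{-1}$ and $G=(1-A)^{-1}$.

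**Lemma 4.1.** *The operators $G,\partial G,AG,A_0G$ belong to $\mathcal A$. There is $\varepsilon_0>0$ such that, if $a\in\mathbb I$, $\theta\in\mathcal C$ and $\|\theta-\theta^a\|_\infty\le\varepsilon_0$, then $\mathcal L_\theta$ with domain $\mathcal D$ generates an analytic semigroup, and the following hold.*

*(i) For $\lambda\in\Gamma$, the operators $G_\lambda^\theta,\partial G_\lambda^\theta,AG_\lambda^\theta$ have $\mathcal A$-norm at most $C|\lambda|$, and $G^\theta_\lambda$ has a kernel bounded by $C\bar\omega(z-y)$.*

*(ii) $P_1^\theta$ has a kernel $p^\theta(z,y)$ with $|p^\theta|\le C\bar\omega(z-y)$ and $|p^\theta-p^{\theta^a}|\le C\|\theta-\theta^a\|_\infty\,\bar\omega(z-y)$.*

*(iii) For $\varphi\in C_c^\infty$, $0<t\le1$ and $y\notin\operatorname{supp}\varphi$,*
$$|AP^\theta_t\varphi(y)|+|\partial P^\theta_t\varphi(y)|\le C\|\varphi\|_1\operatorname{dist}(y,\operatorname{supp}\varphi)^{-1-\alpha}.$$

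*Proof.* Let $a\in\mathbb I\cup\{1\}$, $|\lambda|=1$ and $|\arg\lambda|\le\phi_0$. The $j$th derivative of $(\lambda+a\Psi)^{-1}-\chi/\lambda$ is bounded by $C_j|\xi|^{-j}\min(|\xi|^\alpha,|\xi|^{-\alpha})$. Its smooth dyadic piece on $|\xi|\asymp2^l$ therefore has inverse Fourier transform bounded by $C2^{l-\alpha|l|}\langle2^lz\rangle^{-4}$, with an extra factor $2^l$ for the derivative. Summing over $l\in\mathbb Z$ bounds the kernel of $G^{\theta^a}_\lambda$ by $C\bar\omega$ and its derivative by $C\omega$.

For $|\lambda|\ge1$ put $s=|\lambda|^{-1/\alpha}$. By scaling, these bounds become $C|\lambda|^{-1}\bar\omega_s$ and $C\omega_s$. Since $aAG_\lambda^{\theta^a}=\lambda G_\lambda^{\theta^a}-1$, the operators $\lambda G_\lambda^{\theta^a}$, $\partial G_\lambda^{\theta^a}$ and $AG_\lambda^{\theta^a}$ are bounded in $\mathcal A_s$, uniformly in $\lambda$. This gives the first assertion. For small $\varepsilon_0$, a Neumann series gives
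$$G^\theta_\lambda=G^{\theta^a}_\lambda U_\lambda,\qquad U_\lambda=(1-\mathcal L_{\theta-\theta^a}G^{\theta^a}_\lambda)^{-1},\qquad\|U_\lambda-1\|_{(s)}\le C\|\theta-\theta^a\|_\infty .$$
Thus $\mathcal L_\theta$ is sectorial, and $P^\theta_t=(2\pi i)^{-1}\int_{\Gamma/t}e^{\lambda t}G^\theta_\lambda\,d\lambda$ for $0<t\le1$ [10, Section 2.5].

Parts (i) and (ii) follow from the first two bounds in (4.1). By the third, the kernels of $AG_\lambda^\theta$ and $\partial G_\lambda^\theta$ are bounded off the diagonal by $C|\lambda|^{-1}|z-y|^{-1-\alpha}$. The integral $\int_{\Gamma/t}|e^{\lambda t}||\lambda|^{-1}|d\lambda|$ does not depend on $t$, so (iii) follows. ∎

For $0<t\le1$, the process $Y_s=t^{-1/\alpha}X_{st}$ has generator $\mathcal L_\vartheta$, where
$$\vartheta(z)=\big(\sigma^\alpha(t^{1/\alpha}z),\ t^{1-1/\alpha}b(t^{1/\alpha}z)\big).$$
In the next lemma $\rho$ is any number in $[t^{1/\alpha},1]$, and $R=\rho t^{-1/\alpha}$. Let $\theta$ be the continuous function that equals $\vartheta$ on $[-4R,4R]$ and is constant on each remaining half-line. With $a=\sigma^\alpha(0)$,
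$$\|\theta-\theta^a\|_\infty\le C\rho^{\alpha-1},\qquad \mathrm{Lip}(\theta)\le Ct^{1/\alpha}. \tag{4.2}$$
So Lemma 4.1 applies whenever $\rho$ is at most a constant $\rho_*$.

**Lemma 4.2.** *Assume (A.1), (A.2) and $\rho\le\rho_*$. For $\varphi\in C_c^\infty$ supported in $[-3R,3R]$,*
$$|E_z\varphi(Y_1)-P^\theta_1\varphi(z)|\le C\|\varphi\|_1\times\begin{cases}R^{-1-\alpha},&z\in\mathbb R,\\ R^{-1-2\alpha},&|z|\le3R.\end{cases}\tag{4.3}$$
*Moreover, there is $t_*\in(0,\rho_*^\alpha]$ such that the following hold for $t\le t_*$ and intervals $I\subset[-\rho_*,\rho_*]$:*

- *$P_y(X_t\in I)\le C|I|t^{-1/\alpha}$ for every $y$;*
- *$P_y(X_t\in I)\ge c|I|t^{-1/\alpha}$ if $I\cup\{y\}\subset[-t^{1/\alpha},t^{1/\alpha}]$.*

*Proof.* The map $s\mapsto P^\theta_{1-s}\varphi$ is $C^1$ into $\mathcal C$ and continuous into $\mathcal D$. Apply Itô's formula to its spatial mollifications. Since $\sup_{s\le1}E_z|Y_s|<\infty$, we may pass to the limit and obtain
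$$E_z\varphi(Y_1)-P_1^\theta\varphi(z)=E_z\int_0^1(\mathcal L_{\vartheta-\theta}P^\theta_{1-s}\varphi)(Y_s)\,ds. \tag{4.4}$$
We have $|\vartheta-\theta|(y)\le C(|y|/R)1\{|y|\ge4R\}$. By Lemma 4.1(iii), the integrand is therefore bounded by $C\|\varphi\|_1R^{-1-\alpha}1\{|Y_s|\ge4R\}$.

Take a smooth $f$ with $1_{[-3,3]}\le f\le1_{(-4,4)}$. Then $|\mathcal L_\vartheta f(\cdot/R)|\le CR^{-\alpha}$, so Dynkin's formula gives $P_z(|Y_s|\ge4R)\le CR^{-\alpha}$ for $|z|\le3R$ and $s\le1$. This proves (4.3).

The last two assertions follow from (4.3) and Lemma 4.1(ii). Take $\rho=\rho_*$ for the upper bound. For the lower bound take $\rho=t^{1/(2\alpha)}$ and use the positivity of the stable density. ∎

From now on $\rho$ and $R$ are as in Definition 2.2.

**Lemma 4.3.** *Under (A.1)–(A.3) and (A.5), there is $q_0>0$ such that, with probability tending to one, every bin contains at least $q_0\sqrt n$ of the points $X_{t_i}$, $i<n$.*

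*Proof.* Let $\mathfrak m_0$ be Lebesgue measure. For $d>0$, let $\mathfrak m_d$ put mass $d$ at each point of $d\mathbb N$. Put
$$O_d(I,S)=\int_{(0,S]}1_I(X_s)\,\mathfrak m_d(ds),\qquad J_t=[-(t/2)^{1/\alpha},(t/2)^{1/\alpha}].$$
Let $4d\le t\le t_*$, let $I\subset J_t$ be an interval, and set $p=|I|t^{-1/\alpha}$ and $\zeta_s=O_d(I,s+t)-O_d(I,s)$. Lemma 4.2 gives
$$E[\zeta_s\mid\mathcal F_s]\ge4c_1pt\,1_{J_t}(X_s),\qquad E[\zeta_s^2\mid\mathcal F_s]\le(d+C_1pt)\,E[\zeta_s\mid\mathcal F_s].$$
The first bound uses the times in $[s+t/2,s+t]$. For the second, expand the square and condition at the earlier time; the diagonal contributes $d\zeta_s$.

Let $\lambda=1/(d+C_1pt)$. From $e^{-y}\le1-y+y^2/2$ for $y\ge0$ we get
$$E\big[\exp\{-\lambda\zeta_s+2c_1\lambda pt\,1_{J_t}(X_s)\}\mid\mathcal F_s\big]\le1 .$$
Iterate along $s=s_0+jt\le S$, and average over $s_0\in[0,t)$ using Jensen's inequality. This gives $E\exp\{-\lambda O_d(I,S+t)+2c_1\lambda p\,O_0(J_t,S)\}\le1$. Hence
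$$P\big(O_0(J_t,S)\ge u,\ O_d(I,S+t)\le c_1pu\big)\le\exp\Big\{-\frac{c_1pu}{d+C_1pt}\Big\}. \tag{4.5}$$

Put $T=n\Delta$ and $t'=2(3\rho)^\alpha$. By (A.3), $O_0(J_{t_*},T/2)\ge cT$ with probability tending to one. Apply (4.5) with $d=0$, $t=t_*$ and $I=J_{t'}=[-3\rho,3\rho]$. It gives $O_0(J_{t'},T/2+t_*)\ge c\rho T$, outside a further event of probability at most $e^{-cT}$.

Now apply (4.5) with $d=\Delta$, $t=t'$ and $I$ a bin. The bin has at least $c\sqrt n$ visits, outside a further event of probability at most $\exp\{-c\min(\sqrt n,T\log n)\}$. There are $O(\sqrt n)$ bins and $T\to\infty$, so a union bound completes the proof. ∎

Fix $\kappa=1+2\alpha-\frac1{10}$, and put $|f|_z=\sup_w|f(w)|\langle w-z\rangle^{-\kappa}$.

**Lemma 4.4.** *The constants $r_0$ and $\varepsilon_1$ can be chosen so that the following hold uniformly in $a\in\mathbb I$.*

*(i) $\Phi$ is a $C^2$ diffeomorphism of $\mathcal U$ onto an open subset of $\mathcal D$. The first two derivatives of $\Phi$ and $\Phi^{-1}$ are bounded. The image of the $\varepsilon_1$-ball about $\theta^a$ contains a ball of fixed radius about $\Phi(\theta^a)$.*

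*(ii) For $\theta,\theta'$ in this $\varepsilon_1$-ball and every $z$, $\ |\theta-\theta'|_z\le C|W(\Phi(\theta)-\Phi(\theta'))|_z$.*

*(iii) $D\Phi(\theta^a)$ has symbol $\mathbf M_a$. Its inverse is $f\mapsto\pi_a*Wf$ for a matrix $\pi_a$ of finite measures, and $|\mathbf w_a(k)|\asymp\langle k\rangle^\alpha$.*

*Proof. Step 1: derivatives of $\Phi$.* For an operator $U$ write $[U](z)=(U\psi(\cdot-z))(z)$. We claim that for $U_1,U_2\in\mathcal A$ and a scalar $e\in\mathcal C$, the function $v=[GU_1eU_2]$ belongs to $\mathcal D$ and satisfies
$$|Wv(z)|\le C\|U_1\|_{(1)}\|U_2\|_{(1)}\,|e|_z. \tag{4.6}$$

Put $f(y,z')=(GU_1eU_2\psi(\cdot-z'))(y)$, so that $v(z)=f(z,z)$. We have $|U_2\psi^{(j)}(\cdot-z')|(w)\le C\|U_2\|_{(1)}\bar\omega(w-z')$. Because $\kappa<1+2\alpha$,
$$\sup_{|y-z|\le1}\int\omega(y-w)\langle w-z\rangle^{\kappa-1-\alpha}dw<\infty.$$
Therefore $f$, $\partial_1f$, $A_0^{(1)}f$ and their first two derivatives in $z'$ are bounded on $[z-1,z+1]^2$ by the right side of (4.6). Here $A_0^{(1)}$ acts on the first variable. If $f$ is smooth, then
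$$\begin{aligned}A_0v(z)={}&A_0^{(1)}f(z,z)-\partial_2f(z,z)\int_{|y|>1}y\,\nu(dy)\\&+\int_{|y|\le1}\big[f(z+y,z+y)-f(z+y,z)-y\,\partial_2f(z,z)\big]\nu(dy).\end{aligned}$$
The bracket is at most $y^2(\sup|\partial_2^2f|+\sup|\partial_1\partial_2f|)$ in absolute value, which gives (4.6).

In general, mollify in the first variable. By the translation continuity in the definition of $\mathcal A$, all the functions above converge uniformly. Since $A_0$ is closed, the claim follows. As $|e|_{z'}\le\langle z'-z\rangle^\kappa|e|_z$, we may replace the left side of (4.6) by $|Wv|_z$.

Now $\Phi(\theta)=(2\pi i)^{-1}\int_\Gamma e^\lambda[G^\theta_\lambda]\,d\lambda$. Iterate the identity $G_\lambda^{\theta+e}-G_\lambda^\theta=G_\lambda^\theta\mathcal L_eG_\lambda^{\theta+e}$. By Lemma 4.1(i), each term and each remainder is a sum of operators covered by (4.6), with norms polynomial in $|\lambda|$. So $\Phi$ is smooth into $\mathcal D$ on the open $\varepsilon_0$-balls, and
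$$|WD\Phi(\theta)e|_z\le C|e|_z,\qquad|WD^2\Phi(\theta)(e,e')|_z\le C|e|_z\|e'\|_\infty. \tag{4.7}$$

*Step 2: constant coefficients.* Duhamel's formula gives $D\Phi(\theta^a)e=\int_0^1[P^{\theta^a}_s\mathcal L_eP^{\theta^a}_{1-s}]\,ds$. This operator commutes with translations, and testing on exponentials shows that its symbol is $\mathbf M_a$. By (4.7), $WD\Phi(\theta^a)$ is convolution with a matrix of measures having finite absolute moments of order $\kappa$.

We have
$$a(\Psi(\xi+k)-\Psi(\xi))\,\mu_a(\xi,k)=e^{-a\Psi(\xi)}-e^{-a\Psi(\xi+k)},\qquad|\mu_a(\xi,k)|\le C\langle\xi\rangle^\alpha\langle k\rangle^{-\alpha},$$
and $|1+\Psi_0(k)-\Psi(\xi+k)+\Psi(\xi)|\le C\langle\xi\rangle^\alpha\langle k\rangle^{\alpha-1}$. Thus $\tilde\mu_a=(1+\Psi_0(k))\mu_a$ satisfies
$$|\tilde\mu_a(\xi,k)-a^{-1}e^{-a\Psi(\xi)}|\le C\langle\xi\rangle^{2\alpha}\langle k\rangle^{-1}.$$
Consequently $(1+\Psi_0)\mathbf M_a$ is continuous on the compact set $\mathbb I\times(\mathbb R\cup\{\infty\})$, and it is a constant plus an $L^2$ function of $k$. Each of the measures above is therefore an atom at zero plus a density in $L^1(\langle z\rangle^\kappa dz)$.

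Pass to the coordinates $\psi_1\pm i\psi_2$. As $r_0\to\infty$, the rows of $(1+\Psi_0)\mathbf M_a$ converge uniformly on that compact set to $\tilde\mu_a(\pm\xi_0,k)(-\Psi(\pm\xi_0),\pm i\xi_0)$. The limiting determinant is
$$2i\,\xi_0^{1+\alpha}\,\tilde\mu_a(\xi_0,k)\,\tilde\mu_a(-\xi_0,k).$$
It is nonzero at $k=\infty$. A zero at finite $k$ would require $a(\Psi(\pm\xi_0+k)-\Psi(\pm\xi_0))\in2\pi i\mathbb Z\setminus\{0\}$. The real part then forces $|\pm\xi_0+k|=\xi_0$, so the modulus is at most $2$, a contradiction. Fix $r_0$ so large that the determinant stays away from zero. Then $|\mathbf w_a(k)|\asymp\langle k\rangle^\alpha$.

The weighted Wiener lemma [2] states that if $f\in L^1(\langle z\rangle^\kappa dz)$, $c_0\ne0$, and $c_0+\hat f$ has no real zero, then $1/(c_0+\hat f)=1/c_0+\hat g$ with $g$ in the same space. Together with Cramer's rule, it gives (iii) and
$$|e|_z\le C|WD\Phi(\theta^a)e|_z .$$
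The constant is uniform in $a$ by (4.7) and compactness.

*Step 3: inversion.* On a ball of radius $\varepsilon_2$ about $\theta^a$, the last bound and (4.7) give
$$|\theta-\theta'|_z\le C|W(\Phi(\theta)-\Phi(\theta'))|_z+C\varepsilon_2|\theta-\theta'|_z .$$
For small $\varepsilon_2$ this proves (ii). The inverse function theorem gives the local assertions of (i).

It remains to prove injectivity on $\mathcal U$. As $r_0\to\infty$, the function $a\mapsto|\Phi(\theta^a)|^2$ tends to $e^{-2a\xi_0^\alpha}$ in $C^1$. We may therefore assume that $r_0$ was chosen so that $|a-a'|\le C|\Phi(\theta^a)-\Phi(\theta^{a'})|$. Two points of $\mathcal U$ with the same image then lie within $C\varepsilon_1$ of a single $\theta^a$. They coincide if $C\varepsilon_1<\varepsilon_2$. ∎

### 4.2. Proof of Theorem 2.3

Let $\theta$ be the localized coefficient in (4.2) with $t=\Delta$, and let $v=\Phi(\theta)$. Since $\Phi$ commutes with translations,
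$$\|\theta-\theta^a\|_\infty\le C/\log n,\qquad\|\mathsf T_y\theta-\theta\|_\infty+\|\mathsf T_yv-v\|_{\mathcal D}\le C\delta|y|. \tag{4.8}$$
Put $N=n\delta$, $\tau(s)=(Ns)^{-1/2}(1+s^{-\alpha})$ and $\tau=\tau(H)$. At $h=h_n$ we have $\tau\asymp\delta^{\alpha+1}H^2$. For the allowed bandwidths it follows that
$$c\,\delta^{\alpha+1}H^2\le\tau\le C\delta^{\alpha+1}H^2\log^5n. \tag{4.9}$$
We prove four claims.

**Claim 1.** *Each of $h$, $\ n^{-1/2}/h$, $\ \sqrt{nh}\,R^{-\kappa}$, $\ (\delta\eta)^2/\tau$ and $\tau(\eta)^2/\tau$ is $O(n^{-c})$.*

*Proof of Claim 1.* By (A.5), $\log(1/\delta)\asymp\log n$. The first two bounds follow from $n^{-1/(2\alpha+3)}\le h_n\le\delta^{(2-\alpha)/5}$.

Next, $Q\le C\delta^{-2\alpha}$ and $QH\le C\max(1,Q^{1-1/(2\alpha+5)})$. Hence
$$\sqrt{nh}\,\delta^{1+2\alpha}=(\delta^{2\alpha}QH)^{1/2}\le C\delta^{\alpha/(2\alpha+5)}\le C\delta^{1/7}.$$
This gives the third bound, since $1/7>1/10$.

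Write $\gamma=3(\alpha-1)/5$, so that $\eta=\delta^\gamma H$. By (4.9), $(\delta\eta)^2/\tau\le C\delta^{(\alpha-1)/5}$. Finally, $\tau(\eta)\le\tau\delta^{-\gamma/2}(1+\delta^{-\alpha\gamma}\min(1,H^{-\alpha}))$, so
$$\tau(\eta)^2/\tau\le C\big(\delta^{\alpha-1-\gamma}h^2+\delta^{\alpha+1-(2\alpha+1)\gamma}\big)\log^5n .$$
Both exponents are positive; the second exceeds $(2-\alpha)/5$. ∎

Let $z_i=X_{t_i}/\delta$ and $\varepsilon_i^*=\psi(z_{i+1}-z_i)-E[\psi(z_{i+1}-z_i)\mid\mathcal F_{t_i}]$. Call an index $i<n$ *retained* if it is among the first $m$ visits to a bin. This event is $\mathcal F_{t_i}$-measurable. In the variable $z$, the bins have length $\ell=n^{-1/2}/\delta$.

Let $\mathcal N(z)$ be $m^{-1}$ times the sum of the retained $\varepsilon^*_i$ in the bin of $z$. On the event of Lemma 4.3, (4.3), (4.8) and Claim 1 give
$$\mathcal E:=\chi^R(V-v)=\chi^R\mathcal N+\mathcal B,\qquad\|\mathcal B\|_\infty\le C(R^{-1-2\alpha}+n^{-1/2})=o((NH)^{-1/2}). \tag{4.10}$$
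Let $\Pi$ denote averaging over bins. For deterministic $g\in L^2$,
$$\int g\cdot\chi^R\mathcal N=\frac\ell m\sum_{i\text{ retained}}\Pi(\chi^Rg)(z_i)\cdot\varepsilon^*_i. \tag{4.11}$$
This is a martingale sum with bounded $\varepsilon_i^*$. The squares of its predictable coefficients add up to at most $(\ell/m)\|g\|_2^2$, and $\ell/m\sim1/(qN)$. By Hoeffding's lemma, (4.11) is sub-Gaussian with variance proxy $C\|g\|_2^2/N$.

Put $s_j=2^{-j}H$, and let $J$ be the largest index with $s_J\ge2\eta$.

**Claim 2.** *With probability tending to one, $\|S_s\mathcal E\|_{\mathcal D}\le C\tau(s)\sqrt{\log n}$ for all $s\in\{s_1,\dots,s_J,\eta\}$.*

*Proof of Claim 2.* The kernel of $WS_s$ has $L^p$ norm at most $Cs^{1/p-1}(1+s^{-\alpha})$ for $p=1,2$. The case $p=1$ and (4.10) handle $\mathcal B$. By the case $p=2$, each value of $WS_s(\chi^R\mathcal N)$ is sub-Gaussian with variance proxy $C\tau(s)^2$. This function has Lipschitz constant at most $n^C$ and is at most $1/n$ outside $[-n^C,n^C]$. A union bound over a grid of polynomial size and the $O(\log n)$ scales proves the claim. ∎

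Let $\Xi(-\,\cdot)^\top$ be the second row of $\pi_a*WK_H$.

**Claim 3.** *$(K_H*\tilde\theta_2)(0)=(K_H*\theta_2)(0)+\int\Xi\cdot\chi^R\mathcal N+o_P(\tau)$.*

*Proof of Claim 3.* We work on the events of Lemma 4.3 and Claim 2. Put $v^\circ=S_\eta(v+\mathcal E)$ and $e=v^\circ-v$. By (4.8) and Claims 1 and 2,
$$\|e\|_{\mathcal D}\le C\big(\delta\eta+\tau(\eta)\sqrt{\log n}\big),\qquad\|e\|_{\mathcal D}^2=o(\tau). \tag{4.12}$$

*The edge of the window.* We have $\tilde v-v^\circ=S_\eta u$, where $u=(1-\chi^R)(V(0)-v)$. Multiplication by $\chi^R$ is bounded on $\mathcal D$ uniformly in $R\ge1$, by the product formula for $A$ and the bound $\|f'\|_\infty\le C\|f\|_{\mathcal D}$. Also $V(0)-v(0)\to_P0$ and $\|v-\Phi(\theta^a)\|_{\mathcal D}\to0$. Hence $\|u\|_{\mathcal D}\to_P0$. So, with probability tending to one, $v$, $v^\circ$ and $\tilde v$ lie in the ball of Lemma 4.4(i), and $\|\tilde\theta-\theta^a\|_\infty\to_P0$.

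The function $Wu$ vanishes for $|z|<R-1$. The kernels of $S_\eta$ and $K_H$ are rescaled Schwartz functions, and $\eta/R\le H/R=O(n^{-c})$. Thus $|WS_\eta u|_z\le CR^{-\kappa}$ for $|z|\le R/4$, and $K_H$ has mass $O(R^{-\kappa})$ outside this interval. Lemma 4.4(ii) and Claim 1 give
$$K_H*\big(\tilde\theta-\Phi^{-1}(v^\circ)\big)(0)=O(R^{-\kappa})=o(\tau).$$

*Linearization.* Let $\mathcal J=D\Phi(\theta)^{-1}$ and $\mathcal J_0=D\Phi(\theta^a)^{-1}$. By (4.12), $\Phi^{-1}(v^\circ)=\theta+\mathcal Je+o(\tau)$ in the sup norm. Since $\mathsf T_y\mathcal J\mathsf T_{-y}=D\Phi(\mathsf T_y\theta)^{-1}$, (4.8) gives $\|\mathsf T_y\mathcal J-\mathcal J\mathsf T_y\|\le C\delta|y|$ for operators from $\mathcal D$ to $\mathcal C$. Integrating against the kernel of $S_s$,
$$\|S_s\mathcal J-\mathcal JS_s\|\le C\delta s .$$

Decompose $e=S_{s_1}e+\sum_{j=1}^Je^{(j)}$, where
$$e^{(j)}=(S_{s_{j+1}}-S_{s_j})e\quad(j<J),\qquad e^{(J)}=e-S_{s_J}e.$$
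The Fourier supports give $S_{s_j}e=S_{s_j}\mathcal E$, $\ S_{2s_j}e^{(j)}=0$ and $S_{2s_j}K_H=K_H$. Therefore
$$K_H*\mathcal Je^{(j)}=K_H*(S_{2s_j}\mathcal J-\mathcal JS_{2s_j})e^{(j)}.$$
Since $s\tau(s)=N^{-1/2}(s^{1/2}+s^{1/2-\alpha})$, Claim 2 and two geometric sums yield
$$\sum_{j=1}^J\|K_H*\mathcal Je^{(j)}\|_\infty\le C\sqrt{\log n}\,\big(h\tau+\delta\eta\,\tau(\eta)\big)+C\delta\eta\|e\|_{\mathcal D}.$$
This is $o(\tau)$ by Claim 1 and (4.12).

For the remaining term, (4.8) gives $\|(\mathcal J-\mathcal J_0)S_{s_1}e\|_\infty\le C\tau/\sqrt{\log n}$. The second component of $(K_H*\mathcal J_0S_{s_1}e)(0)$ is $\int\Xi\cdot\mathcal E$. Finally, $\|\Xi\|_1\le C(1+H^{-\alpha})$, so $\int\Xi\cdot\mathcal B=o(\tau)$ by (4.10). ∎

**Claim 4.** *$\Lambda_n(a)\asymp\delta^{1-\alpha}\tau$, and $\delta^{1-\alpha}\Lambda_n(a)^{-1}\int\Xi\cdot\chi^R\mathcal N\Rightarrow N(0,1)$.*

*Proof of Claim 4.* The matrix $\Sigma_a$ is positive definite, because the stable density is positive and $1,\psi_1,\psi_2$ are linearly independent. Plancherel's identity and Lemma 4.4(iii) give
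$$\Lambda_n(a)^2=\frac{\delta^{2-2\alpha}}{qN}\int\Xi^\top\Sigma_a\Xi,\qquad\|\Xi\|_2\asymp\|WK_H\|_2\asymp\sqrt N\,\tau .$$

Since $\hat\Xi$ is supported in $[-1/H,1/H]$, we have $\|\Xi'\|_2\le\|\Xi\|_2/H$ and $\|\Xi\|_\infty\le CH^{-1/2}\|\Xi\|_2$. The fixed measure $|\pi_a|$ has mass $o(1)$ outside $[-R/2,R/2]$, and the $L^2$ norm of $WK_H$ outside this interval is $o(\|WK_H\|_2)$. Hence $\|(1-\chi^R)\Xi\|_2=o(\|\Xi\|_2)$. As $\ell/H\to0$, Poincaré's inequality now gives $\|\Pi(\chi^R\Xi)-\Xi\|_2=o(\|\Xi\|_2)$.

By Lemmas 4.1(ii) and 4.2, the conditional covariance of $\varepsilon^*_i$ tends to $\Sigma_a$, uniformly over retained indices. With probability tending to one, every bin has exactly $m$ retained indices. The predictable variation of (4.11) with $g=\Xi$ is then $(1+o(1))(qN)^{-1}\int\Xi^\top\Sigma_a\Xi$. Each summand is at most $C\|\Xi\|_\infty/N\le C\tau/\sqrt{nh}=o(\tau)$ in absolute value. The martingale central limit theorem [5, Corollary 3.1] proves the claim. ∎

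By (A.4), the symmetry and decay of $K$, and $h/\rho=O(n^{-c})$,
$$\delta^{1-\alpha}(K_H*\theta_2)(0)=b(0)+\tfrac12h^2b''(0)\int u^2K(u)\,du+o(h^2).$$
By (4.9), $h^2=O(\Lambda_n(a))$. Moreover $h^2=o(\Lambda_n(a))$ if $h=o(h_n)$. Claims 3 and 4 now give the limit law.

Finally, $\tilde\theta_1(0)\to_Pa$. The function $\mathbf w_a\Sigma_a\mathbf w_a^*/|1+\Psi_0|^2$ is positive and continuous on $\mathbb I\times(\mathbb R\cup\{\infty\})$. Replacing $a$ by its estimate therefore changes $\Lambda_n$ by a factor $1+o_P(1)$. ∎

### 4.3. Proof of Theorem 2.4

*Proof of part (a).* We first show that (A.3) holds uniformly on $\Theta$. Let $\mathcal L=\sigma^\alpha A+b\partial$ and $f_0(y)=\sqrt{1+y^2}$. By dominated convergence, $Af_0$ is bounded and vanishes at infinity. So for some $r_1>r$, uniformly on $\Theta$, we have $\mathcal Lf_0\le-1/(4L)$ outside $[-r_1,r_1]$ and $\mathcal Lf_0\le C$ inside.

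Take a nonzero $\varphi\ge0$ in $C_c^\infty((-r,r))$. For $|y|>r$,
$$\mathcal L\varphi(y)=\sigma^\alpha(y)\int\varphi(y+w)\,\nu(dw)\ge0.$$
Because $|\beta|<1$, this is at least $c$ for $r<|y|\le r_1$. For large $C'$, the function $f=f_0-C'\varphi$ therefore satisfies $\mathcal Lf\le-c+C1_{[-r,r]}$.

The function $f$ is Lipschitz and bounded below. Splitting the jumps of $Z$ at size $T^{1/\alpha}$ shows that the martingale part $M_T$ of $f(X_T)$ satisfies $E|M_T|\le CT^{1/\alpha}$. Itô's formula gives
$$C\int_0^T1\{|X_t|\le r\}\,dt\ge cT+\inf f-f(X_0)-M_T ,$$
and (A.3) follows uniformly.

Lemma 4.3 and Claims 1–3 are therefore uniform on $\Theta$. By (4.11), the linear term in Claim 3 has second moment at most $C\tau^2$. The bias is at most $Ch_n^2$, and $\delta^{1-\alpha}\tau\asymp h_n^2$. Chebyshev's inequality proves (a).

*Proof of part (b).* Take $h=h_n$, $H=h/\delta$, and $a$ in the interior of $\mathbb I$. Let $\varphi$ be a real Schwartz function with $\varphi(0)=1$ and $\hat\varphi$ supported in $\{1\le|k|\le2\}$. Define a real Schwartz function $\zeta$ by $\hat\zeta(k)=-ik\hat\varphi(k)/\Psi(-k)$.

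In both of the following models, $X_0$ is uniform on $[-1,1]$. Model 0 has $b(y)=-\tanh y$ and $\sigma^\alpha=a$. Model 1 has
$$b(y)=-\tanh y+\epsilon h^2\varphi(y/h),\qquad\sigma^\alpha(y)=a+\epsilon h^{\alpha+1}\zeta(y/h)\,1\{H\le1\}.$$
For small fixed $\epsilon$ and large $n$, both belong to $\Theta$.

Their coefficients rescaled with $t=\Delta$ are $\theta$ and $\theta+g$, where
$$\theta(z)=(a,-\delta^{\alpha-1}\tanh\delta z),\qquad g_2(z)=\epsilon\delta^{\alpha+1}H^2\varphi(z/H).$$
If $H>1$, then $g_1=0$. If $H\le1$, then $\|g_1\|_p\le C\|g_2\|_p$ for $p=2,\infty$, and
$$\hat g_1(k)=-ik\,\hat g_2(k)/\Psi(-k). \tag{4.13}$$
Relation (4.13) says that the adjoint of $B=\mathcal L_g$ annihilates Lebesgue measure.

Both coefficients tend uniformly to $\theta^a$. By (4.4), applied without localization, $p^\theta$ and $p^{\theta+g}$ are the transition densities of $z_i=X_{t_i}/\delta$. By Lemma 4.1(ii) and $|\beta|<1$, both are at least $c\,\bar\omega(z-y)$.

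For an operator $U$ with kernel $u$, put
$$\|U\|_*^2=\iint|u(z,y)|^2\langle z-y\rangle^{1+\alpha}dz\,dy.$$
The Cauchy–Schwarz inequality and $\omega*\bar\omega\le C\bar\omega$ give
$$\Big|\int\omega(z-w)|u(w,y)|\,dw\Big|^2\le C\bar\omega(z-y)\int\omega(z-w)\frac{|u(w,y)|^2}{\bar\omega(w-y)}\,dw.$$
The same argument applies on the other side. Hence
$$\|U_1UU_2\|_*\le C\|U_1\|_{(1)}\|U\|_*\|U_2\|_{(1)}\qquad(U_1,U_2\in\mathcal A). \tag{4.14}$$

**Claim 5.** *$\|P_1^{\theta+g}-P_1^\theta\|_*\le C\|g_2\|_2\min(1,H^\alpha)$.*

*Proof of Claim 5.* Write $F=G^\theta_\lambda$ and $F_1=G_\lambda^{\theta+g}$, so that
$$F_1-F=FBF_1=FBF+FBFBF_1 .$$
By Lemma 4.1(i), the composition of $F$ with multiplication by $g_j$ has $*$-norm at most $C\|g_j\|_2$. By (4.14), $\|FBF_1\|_*\le C|\lambda|\|g_2\|_2$. Integration against $e^\lambda$ over $\Gamma$ settles the case $H>1$.

Let $H\le1$. In the same way,
$$\|FBFBF_1\|_*\le C|\lambda|^2\|g_2\|_2\|g_2\|_\infty\le C|\lambda|^2\|g_2\|_2H^\alpha.$$
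For the first-order term, integration by parts in $\lambda$ gives
$$\int_\Gamma e^\lambda FBF\,d\lambda=\int_\Gamma e^\lambda(F^2BF+FBF^2)\,d\lambda .$$

We reduce this to constant coefficients. Call an operator *tame* if it agrees on $C_b^\infty$ with an element of $\mathcal A$ whose norm is polynomially bounded in $|\lambda|$, uniformly in $n$. The operators $F$, $\partial F$ and $AF$ are tame. Since $\theta$ is smooth, $F$ preserves $C_b^\infty$, and the commutator $[\partial,F]=F\theta_2'\partial F$ is tame. It follows in turn that the operators
$$F\partial=\partial F-[\partial,F],\qquad Ff\partial=(F\partial)f-Ff'\quad(f=\theta_2,\theta_2'),\qquad aFA=\lambda F-1-F\theta_2\partial$$
are tame.

Thus $U_1=F(1-A)$ and $U_2=(1-A)F$ are tame. So are their commutators
$$[\partial,U_1]=(F\theta_2'\partial)U_1,\qquad[\partial,U_2]=U_2\theta_2'\partial F.$$
Moving $\partial$ next to $F$ now shows that $U_3=FU_1(1-\partial)$ and $U_4=(1-\partial)U_2F$ are tame. With $\tilde G=(1-\partial)^{-1}$,
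$$F^2BF=U_3(\tilde GGBG)U_2,\qquad FBF^2=U_1(GBG\tilde G)U_4 .$$
By (4.14), it remains to bound the $*$-norms of $\tilde GGBG$ and $GBG\tilde G$.

By (4.13), each of them sends $e^{i\xi z}$ to $(2\pi)^{-1}\int\hat g_2(k)\,\mathfrak s(\xi,k)\,e^{i(\xi+k)z}dk$, where $\mathfrak s=i\,\mathfrak p\,\mathfrak u$ and
$$\mathfrak p=\xi+\frac{k\Psi(\xi)}{\Psi(-k)},\qquad\mathfrak u=\frac1{(1+\Psi(\xi))(1+\Psi(\xi+k))(1-i\xi^\sharp)} .$$
Here $\xi^\sharp$ is $\xi+k$ for the first operator and $\xi$ for the second. Only $|k|\ge1/H\ge1$ contributes.

Put $d=\min(|\xi|,|\xi+k|)$ and $D=\max(|\xi|,|\xi+k|)\ge|k|/2$. The numerator $\mathfrak p$ vanishes at both $\xi=0$ and $\xi=-k$. With primes denoting derivatives in $\xi$, we therefore have
$$|\mathfrak p|+|\mathfrak p'|\le C\langle d\rangle(D/|k|)^{\alpha-1},\qquad|\mathfrak p''|\le Cd^{\alpha-2},$$
$$|\mathfrak u|+|\mathfrak u'|\le C\langle d\rangle^{-1-\alpha}D^{-\alpha},\qquad|\mathfrak u''|\le C(1+d^{\alpha-2})\langle d\rangle^{-1-\alpha}D^{-\alpha}.$$
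It follows that $|\mathfrak s|+|\mathfrak s''|\le C|k|^{-\alpha}(1+d^{\alpha-2})\langle d\rangle^{-\alpha}$. Because $\alpha>1$, the integral of this bound over $\xi$ is $O(|k|^{-\alpha})$.

The derivative $\mathfrak s'$ is absolutely continuous. So the inverse Fourier transform in $\xi$ satisfies $|\check{\mathfrak s}(w,k)|\le C|k|^{-\alpha}\langle w\rangle^{-2}$. Apply Plancherel's identity in $z$ with $w=z-y$ fixed. The squared $*$-norm equals
$$\frac1{2\pi}\iint|\hat g_2(k)|^2|\check{\mathfrak s}(w,k)|^2\langle w\rangle^{1+\alpha}dk\,dw\le CH^{2\alpha}\|g_2\|_2^2\int\langle w\rangle^{\alpha-3}dw .$$
The last integral is finite because $\alpha<2$. ∎

In Model 0, Lemma 4.1(ii) for small $t$ and the Markov property bound the density of $X_t$ by $C\max(1,t^{-1/\alpha})$. The suprema of the densities of $z_0,\dots,z_{n-1}$ therefore add up to at most $C\delta(n+1/\Delta)\le Cn\delta$.

Bound each one-step Kullback–Leibler divergence by the corresponding $\chi^2$ divergence. The chain rule and Claim 5 give, for the laws of the two samples,
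$$\mathrm{KL}\le Cn\delta\,\|P_1^{\theta+g}-P_1^\theta\|_*^2\le C\epsilon^2QH^5\min(1,H^{2\alpha})=C\epsilon^2 .$$
The last equality is the definition of $h_n$.

For small $\epsilon$, Pinsker's inequality bounds the total variation distance by $1/2$. The two values of $b(0)$ differ by $\epsilon h_n^2$. Hence every estimator has error at least $\epsilon h_n^2/2$ with probability at least $1/4$ under one of the two models. ∎
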